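# The SECQ for Infinite Systems of Closed Convex Sets: A Short Proof by Helly's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Li, Ng and Pong that derives the sum of epigraphs constraint qualification (SECQ) for a system of closed convex sets from conditions on its finite subsystems. As in their theorem, the base-set has finite dimension $m$, the index set is compact, and the traces of the sets on the span of the base-set vary lower semicontinuously. The proof uses a finite subcover, the classical Helly theorem and separation. It also shows that an interior-point condition on $m$ sets at a time suffices in all three parts of the theorem, and that the base-set need not be bounded. For $m\ge2$, a condition on $m-1$ sets does not suffice.

**Key words:** Helly's theorem, interior-point condition, SECQ, strong conical hull intersection property.

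**AMS(MOS) Subject Classifications.** Primary, 90C34, 90C25; Secondary, 52A35.

## 1 Introduction

A pair $(y^*,\alpha)$ lies in the epigraph of the support function $\sigma_A$ exactly when the inequality $\langle y^*,x\rangle\le\alpha$ holds on $A$. A family $\{C_i:i\in I\}$ of closed convex sets with a common point in a normed space $X$ satisfies the *SECQ* if

$$\operatorname{epi}\sigma_{\bigcap_{i\in I}C_i}=\sum_{i\in I}\operatorname{epi}\sigma_{C_i}. \tag{1.1}$$

In other words, each linear inequality valid on the intersection is a finite sum of inequalities valid on the individual sets. Li, Ng and Pong [7] introduced this property and showed that it implies the strong conical hull intersection property (strong CHIP), which Li and Ng [6] had studied for infinite systems. The main theorem of [7], Theorem 5.1 there, is the following. The terminology is explained in sections 2 and 3.

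**Theorem 1.1** (Li, Ng and Pong). *Let $I$ be a compact metric space, and let $D$ and $C_i$ $(i\in I)$ be closed convex subsets of $X$ containing $0$. Put $Z=\operatorname{span}D$ and consider these conditions.*

- **(a)** *$\dim Z=m$, where $m$ is a positive integer.*
- **(b)** *The map $i\mapsto Z\cap C_i$ is lower semicontinuous.*
- **(c)** *The $(m+1)$-$D$-interior-point condition holds.*
- **(c\*)** *The $m$-$D$-interior-point condition holds.*
- **(d)** *$\operatorname{epi}\sigma_{Z\cap C_i}\subseteq\operatorname{epi}\sigma_D+\operatorname{epi}\sigma_{C_i}$ for every $i\in I$.*
- **(d\*)** *$\{D,C_j:j\in J\}$ satisfies the SECQ whenever $J\subseteq I$ and $|J|=\min\{m+1,|I|\}$.*

*Assume* (a) *and* (b). *Then:*

- **(i)** *under* (c), *the system $\{D,Z\cap C_i:i\in I\}$ satisfies the SECQ;*
- **(ii)** *under* (c) *and* (d), *the system $\{D,C_i:i\in I\}$ satisfies the SECQ;*
- **(iii)** *under* (c\*) *and* (d\*), *the system $\{D,C_i:i\in I\}$ satisfies the SECQ, provided that $D$ is bounded.*

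The proof in [7] works in the dual space. Biconjugation is used to identify the SECQ with the weak\* closedness of the sum in (1.1). A point of the closure is approximated by sums, and these are shortened by Carathéodory's theorem. A separate lemma bounds the summands and passes to the limit in the indices, the functionals and the constants. Part (iii) needs a second Carathéodory reduction, carried out in the normal cones at maximizers, which is why $D$ is assumed bounded.

We work in $Z$ instead. Suppose that a linear inequality fails somewhere in $D\cap C_{i_1}\cap\dots\cap C_{i_m}$ for every choice of $m$ indices. By compactness, finitely many violating points account for all choices. By Helly's theorem their convex hull meets $\bigcap_i C_i$, so the inequality fails on the whole intersection too. Hence each valid inequality is already valid for a subsystem with at most $m$ indices (Lemma 3.1), and all three parts follow in a few lines. No conjugate calculus, weak\* closure or estimate of multipliers is needed. The resulting Theorem 3.1 is stronger than Theorem 1.1, since (c\*) replaces (c) in (i) and (ii), and $D$ may be unbounded in (iii).

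Reducing a semi-infinite program to finitely many constraints by Helly-type theorems is an old idea. It appears in Levin [5], Ben-Tal, Rosinger and Ben-Israel [1], and Borwein [2]; see also the survey [10]. These are the works closest to ours, and Lemma 3.1 is a version of their reduction principle for set constraints. The usual form of the principle concerns inequality constraints, assumes a Slater point for every $m+1$ of them, and can be derived from Klee's extension [4] of Helly's theorem to infinite families of open sets. We invoke none of these results. Taking the convex hull of finitely many witness points, a familiar device in Helly-type arguments (see [3]), lets us use the classical theorem alone. Since the sets stay closed, their common point $0$ takes care of any $m+1$ of them, and interior points are needed only for $m$ at a time.

## 2 Notations and preliminary results

Throughout, $X$ is a real normed space. A complex space is treated as a real one by taking real parts of functionals, and spans and dimensions are then real. For a nonempty convex set $A\subseteq X$ and $x\in A$, put

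$$\sigma_A(y^*)=\sup_{a\in A}\langle y^*,a\rangle,\qquad \operatorname{epi}\sigma_A=\{(y^*,\alpha)\in X^*\times\mathbb R:\sigma_A(y^*)\le\alpha\},$$

$$N_A(x)=\{y^*\in X^*:(y^*,\langle y^*,x\rangle)\in\operatorname{epi}\sigma_A\}. \tag{2.1}$$

Both $\operatorname{epi}\sigma_A$ and $N_A(x)$ are convex cones containing the origin. The sum of an arbitrary family of such cones consists of the finite sums of their elements. Adding valid inequalities gives the inclusion $\supseteq$ in (1.1), so only $\subseteq$ ever needs proof. A family $\{C_i:i\in I\}$ has the *strong CHIP* at a common point $x$ if $N_{\bigcap_i C_i}(x)=\sum_iN_{C_i}(x)$. Here too the inclusion $\supseteq$ is automatic.

We write $\operatorname{int}_Y$ for the interior in a subspace $Y$. A map $i\mapsto A_i\subseteq Y$ on a topological space $I$ is *lower semicontinuous* if $\{i:A_i\cap O\ne\emptyset\}$ is open for every open $O\subseteq Y$.

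Apart from the standard separation and Hahn–Banach extension theorems, our proof of Theorem 1.1 quotes only the following result (see [8, Section 21]).

**Helly's theorem.** *A finite family of convex sets in $\mathbb R^m$ has a common point if each subfamily with at most $m+1$ members has one.*

By the finite intersection property, the same holds for an infinite family of closed convex sets, one of which is compact.

The next two facts are known, and we include their proofs. The first is a pointwise form of [9, Proposition 4.15]. The second is the Moreau–Rockafellar rule for indicator functions (cf. [8, Theorem 16.4]).

**Lemma 2.1.** *Let $i\mapsto A_i\subseteq\mathbb R^m$ be lower semicontinuous with closed convex values. If $x\in\operatorname{int}A_{i_0}$, then $x\in A_i$ for all $i$ near $i_0$.*

*Proof.* Translate so that $x=0$. Then $A_{i_0}$ meets each of the $2^m$ open orthants, and hence so does $A_i$ for $i$ near $i_0$. If such an $A_i$ missed $0$, there would be $u\ne0$ with $\langle u,\cdot\rangle\le0$ on $A_i$. But $\langle u,\cdot\rangle>0$ on any open orthant whose signs agree with those of the nonzero coordinates of $u$. □

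**Lemma 2.2.** *Let $D,A_1,\dots,A_n$ be convex subsets of a subspace $Y$ of $X$, and suppose that some $z\in D$ lies in every $\operatorname{int}_YA_j$. Then*

$$\operatorname{epi}\sigma_{D\cap A_1\cap\dots\cap A_n}\subseteq\operatorname{epi}\sigma_D+\sum_{j=1}^n\operatorname{epi}\sigma_{A_j}.$$

*Proof.* Let $(y^*,\alpha)$ belong to the left side. In $Y^n\times\mathbb R$, the convex sets

$$A_1\times\dots\times A_n\times(0,\infty)\quad\text{and}\quad\{(x,\dots,x,\langle y^*,x\rangle-\alpha):x\in D\}$$

are disjoint, and the first has nonempty interior. So there is a nonzero $(u_1^*,\dots,u_n^*,\lambda)\in(Y^*)^n\times\mathbb R$ with

$$\sum_j\langle u_j^*,a_j-x\rangle+\lambda\langle y^*,x\rangle\le\lambda(\alpha+t)\qquad(a_j\in A_j,\ x\in D,\ t>0). \tag{2.2}$$

Letting $t\to\infty$ gives $\lambda\ge0$. If $\lambda=0$, taking $x=z$ forces every $u_j^*$ to vanish, which is impossible. We may therefore take $\lambda=1$.

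Extend each $u_j^*$ to an element of $X^*$, and put $v^*=y^*-\sum_ju_j^*$ and $\alpha_j=\sigma_{A_j}(u_j^*)$. Taking suprema in (2.2) and letting $t\downarrow0$ gives $\sum_j\alpha_j+\sigma_D(v^*)\le\alpha$. In particular the $\alpha_j$ are finite, and

$$(y^*,\alpha)=\Big(v^*,\alpha-\sum_j\alpha_j\Big)+\sum_j(u_j^*,\alpha_j)$$

is the required decomposition. □

## 3 Interior-point conditions and the SECQ

In this section $I$ is a nonempty compact topological space, and $D$ and $C_i$ $(i\in I)$ are closed convex subsets of $X$ containing $0$. We write

$$Z=\operatorname{span}D,\qquad A_i=Z\cap C_i,\qquad C_J=\bigcap_{j\in J}C_j,\qquad C=C_I.$$

The labels (a), (b), (c\*), (d) and (d\*) refer to the conditions listed in Theorem 1.1.

**Definition 3.1** ([7]). The system $\{D,C_i:i\in I\}$ satisfies the *$k$-$D$-interior-point condition* if

$$D\cap\bigcap_{j\in J}\operatorname{int}_ZA_j\ne\emptyset\qquad\text{whenever }J\subseteq I\text{ and }|J|\le k.$$

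It satisfies the *$k$-interior-point condition* if this holds with $\operatorname{int}C_j$ in place of $\operatorname{int}_ZA_j$.

The passage from finite to infinite systems is made in the following lemma.

**Lemma 3.1.** *Assume* (a), (b) *and* (c\*). *For each $(y^*,\alpha)\in\operatorname{epi}\sigma_{D\cap C}$ there is $J\subseteq I$ with $1\le|J|\le m$ such that $(y^*,\alpha)\in\operatorname{epi}\sigma_{D\cap C_J}$.*

*Proof.* The convex set $H=\{x\in D:\langle y^*,x\rangle>\alpha\}$ is disjoint from $C$. Suppose that the conclusion fails. Then for each $\iota=(i_1,\dots,i_m)\in I^m$ there is a point $x\in H\cap A_{i_1}\cap\dots\cap A_{i_m}$. By (c\*) there is also a point $z\in D$ lying in every $\operatorname{int}_ZA_{i_k}$. For small $t>0$ we have

$$x_\iota:=(1-t)x+tz\in H\cap\operatorname{int}_ZA_{i_1}\cap\dots\cap\operatorname{int}_ZA_{i_m}.$$

By Lemma 2.1, $x_\iota\in A_{j_1}\cap\dots\cap A_{j_m}$ for all $(j_1,\dots,j_m)$ in an open neighborhood of $\iota$. Finitely many of these neighborhoods cover the compact space $I^m$. Let $P$ be the convex hull of the corresponding points $x_\iota$. Then $P$ is a compact convex subset of $H$, and any $m$ or fewer of the sets $A_i$ have a common point in $P$.

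Now consider the family $\{P,A_i:i\in I\}$ of closed convex subsets of $Z$, and take any $m+1$ or fewer of its members. If $P$ is among them, they have a common point by the preceding paragraph. If not, they all contain $0$. Helly's theorem therefore gives a point of $P\cap C\subseteq H\cap C$, a contradiction. □

Since (c) implies (c\*), the next theorem contains Theorem 1.1.

**Theorem 3.1.** *Assume* (a), (b) *and* (c\*).

- **(i)** *The system $\{D,Z\cap C_i:i\in I\}$ satisfies the SECQ.*
- **(ii)** *If* (d) *holds, then $\{D,C_i:i\in I\}$ satisfies the SECQ.*
- **(iii)** *If* (d\*) *holds, then $\{D,C_i:i\in I\}$ satisfies the SECQ.*

*Proof.* Both systems have intersection $D\cap C$. Let $(y^*,\alpha)\in\operatorname{epi}\sigma_{D\cap C}$, and take $J$ from Lemma 3.1.

**(i)** We have $D\cap C_J=D\cap\bigcap_{j\in J}A_j$. By (c\*), Lemma 2.2 applies with $Y=Z$ and gives

$$(y^*,\alpha)\in\operatorname{epi}\sigma_D+\sum_{j\in J}\operatorname{epi}\sigma_{A_j}. \tag{3.1}$$

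**(ii)** By (d), and because $\operatorname{epi}\sigma_D$ is a convex cone, the right side of (3.1) lies in $\operatorname{epi}\sigma_D+\sum_{j\in J}\operatorname{epi}\sigma_{C_j}$.

**(iii)** Enlarge $J$ to a set $J'\subseteq I$ with $\min\{m+1,|I|\}$ elements. By (d\*),

$$(y^*,\alpha)\in\operatorname{epi}\sigma_{D\cap C_J}\subseteq\operatorname{epi}\sigma_{D\cap C_{J'}}=\operatorname{epi}\sigma_D+\sum_{j\in J'}\operatorname{epi}\sigma_{C_j}.\qquad\square$$

The first corollary below is [7, Corollary 5.1] with $m+1$ lowered to $m$.

**Corollary 3.1.** *If* (a), (b) *and the $m$-interior-point condition hold, then $\{D,C_i:i\in I\}$ satisfies the SECQ.*

*Proof.* The $m$-interior-point condition implies (c\*). Apply Lemma 3.1, and then Lemma 2.2 with $Y=X$ to the sets $D$ and $C_j$ $(j\in J)$. □

The second contains [7, Corollaries 5.2 and 5.3].

**Corollary 3.2.** *Assume* (a), (b) *and* (c\*), *and let $x_0\in D\cap C$. Then $\{D,C_i:i\in I\}$ has the strong CHIP at $x_0$ in each of the following cases.*

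- **(i)** *$N_{Z\cap C_i}(x_0)\subseteq N_D(x_0)+N_{C_i}(x_0)$ for every $i\in I$.*
- **(ii)** *$\{D,C_j:j\in J\}$ has the strong CHIP at $x_0$ whenever $J\subseteq I$ and $|J|=\min\{m+1,|I|\}$.*

*Proof.* Let $y^*\in N_{D\cap C}(x_0)$, put $\alpha=\langle y^*,x_0\rangle$, and take $J$ from Lemma 3.1.

**(i)** Decompose $(y^*,\alpha)$ as in (3.1). Each summand $(u^*,\beta)$ satisfies $\langle u^*,x_0\rangle\le\beta$. These inequalities add up to an equality, so each is an equality. By (2.1) and the hypothesis,

$$y^*\in N_D(x_0)+\sum_{j\in J}N_{A_j}(x_0)\subseteq N_D(x_0)+\sum_{j\in J}N_{C_j}(x_0).$$

**(ii)** Enlarge $J$ to $J'$ as before. Then $y^*\in N_{D\cap C_{J'}}(x_0)=N_D(x_0)+\sum_{j\in J'}N_{C_j}(x_0)$. □

Finally, for $m\ge2$ the number $m$ in (c\*) cannot be lowered in any part of Theorem 3.1.

**Example 3.1.** Let $m\ge2$, $X=D=\mathbb R^m$ and $I=[-\frac12,\frac12]\cup\{1,\dots,m-1\}$. Define

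$$C_j=\{x:x_j\le0\}\quad(j=1,\dots,m-1),$$

$$C_s=\{x:x_1+\dots+x_{m-1}\ge2sx_m-s^2\}\quad(|s|\le\tfrac12).$$

Conditions (a) and (d) are clear. Condition (b) holds because a point of $C_s$ can be moved into $C_{s'}$ by a change of $x_1$ that tends to $0$ as $s'\to s$. Condition (d\*) follows from the affine Farkas lemma [8, Theorem 22.3], which says that a linear consequence of a finite consistent system of linear inequalities is a nonnegative combination of them, up to an increase of the constant term.

The $(m-1)$-interior-point condition also holds. Let $|J|\le m-1$. If $J\subseteq\{1,\dots,m-1\}$, use the point $(-1,\dots,-1,0)$. Otherwise $J$ omits some $k\in\{1,\dots,m-1\}$, and we use the same point with its $k$th coordinate changed to $m$.

The constraints indexed by $0,1,\dots,m-1$ force $x_1=\dots=x_{m-1}=0$. The others then read $2sx_m\le s^2$ and force $x_m=0$. Hence $C=\{0\}$ and $N_{D\cap C}(0)=\mathbb R^m$. However, $0$ is interior to $D$ and to $C_s$ for $0<|s|\le\frac12$, while all normals to $C_0,\dots,C_{m-1}$ have last coordinate zero. So the strong CHIP fails at $0$. The SECQ fails too, since a decomposition of $(y^*,0)$ as in (1.1) would express $y^*$ as a sum of normals at $0$.
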